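\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks
\begin{document}

\title{Joint Scheduling, Rate Selection and Channel State Change Detection in Multi-User Block-Fading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scheduling and rate selection from ACK/NACK feedback in a network of $N$ interfering block-fading links. Each link moves among finitely many states, whose unknown success probabilities are separated by a known margin. Its change points are fixed in advance and at least a known coherence time $L$ apart, but different links need not change together. Bandit bounds that count change points give a throughput loss of order $N/\sqrt L$ per slot against a scheduler that knows the channels. We prove that, for a fixed margin and any interference constraint, the long-run loss can be made $\tilde\cO(\sqrt{\sigma DN/L})$. Here $\sigma$ is the number of links that one transmission can displace, and $D$ measures the number of bits needed to certify that a schedule has nearly maximum weight. For OFDMA with $U$ users and $m\le U$ channels, we determine the minimax loss per channel to be $\tilde\Theta(\min\{1,\sqrt{U/L}\})$. We also prove a matching lower bound for every interference pattern with a fixed number of cells and a zone that must transmit alone, under the worst placement of the links and for large $N$ and $L$. Our algorithm is not polynomial-time in general.
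\end{abstract}

\section{Introduction}
A wireless scheduler gains throughput by serving links whose channels are currently good, at rates those channels support. Without channel state information (CSI), it has to infer both from ACK/NACKs. An unscheduled link returns no feedback, so its channel can improve unnoticed, and the only remedy is to spend transmissions on probing it. Since users fade asynchronously, a network of $N$ links with coherence time $L$ may change once every $L/N$ slots. We ask how much throughput this must cost, and how the cost depends on the interference constraint.

For a single link, rate selection has been treated as a stochastic bandit problem \cite{gupta,combes}. Tang \emph{et al.} \cite{tang} considered block fading with finitely many separated states. Following \cite{cao}, they combined a bandit algorithm with periodic forced samples and a two-window change detector, and they left the multi-user case open. That case has a new difficulty. A change of a single link can be seen at whichever rate is in use, whereas in a network one must decide which link to look at.

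Scheduling with unknown channels is a combinatorial semi-bandit problem \cite{kveton}. With $M$ stationary segments and $N$ arms, Zhou \emph{et al.} \cite{zhou} obtained regret of order $\sqrt{MNT\log T}$ over $T$ slots under assumptions on gaps and segment lengths, and a lower bound of order $\sqrt{MNT}$. Chen \emph{et al.} \cite{chen} removed those assumptions and the need to know $M$ for linear rewards. Local restarts are analyzed in \cite{nourani}. Levy \emph{et al.} \cite{levy} allow a separate change budget for each class of arms when one arm is played per slot. These results measure non-stationarity by counting changes. In our setting $M$ can be $NT/L$, so a bound of order $\sqrt{MNT}$ means a loss of $N/\sqrt L$ per slot. It does not use the fact that each link stays put for $L$ slots after it changes.

We show that the value of this fact is governed by a quantity $D$ that we call the certificate length of the interference constraint. In the channel model of \cite{tang}, with a fixed separation between states, we prove the following.
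\begin{itemize}
\item Every network admits long-run loss $\tilde\cO(\sqrt{\sigma DN/L})$, where $\sigma$ is its interference degree. The strategy knows $L$ and the separation. It needs neither the success probabilities, the horizon, nor the number of changes.
\item For matroids, intersections of two matroids, and matchings, with at most $m$ links per schedule, this is $\tilde\cO(\sqrt{mN/L})$. It is tight for OFDMA whenever $L\ge U$, the number of users. The loss per channel thus drops from $U/\sqrt L$ to $\sqrt{U/L}$, and the coherence time needed to make it small drops from $U^2$ to $U$, up to logarithms.
\item Consider any interference pattern with a fixed number of cells and a zone that must transmit alone. For large $N$ and $L$, the worst placement of the links has loss $\tilde\Theta(\sqrt{DN/L})$. In particular, some networks with two links per schedule do lose $\tilde\Omega(N/\sqrt L)$.
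\end{itemize}
The certificates play the role of the supporting prices that Nisan and Segal \cite{nisan} used to measure the communication needed to verify an efficient allocation. Our main tools are a rule that uses certificates to rank links for probing, and a way of withholding probe results so that many probes can run in parallel.

Section II gives the model. Section III presents the algorithm and its regret bound. Section IV evaluates $D$ for common constraints, Section V gives the lower bounds, and Section VI concludes.

\section{Problem Formulation}
There are $N\ge2$ links and rates $0<r_1<\dots<r_R=1$. In slot $t$, link $n$ is in a state $h_n(t)$, one of at most $Q$ possibilities. A transmission at rate $r_i$ in state $q$ succeeds with probability $\theta_{n,q,i}$, independently of all other transmissions. The state sequences are fixed in advance. As in \cite{tang}, we make two assumptions.
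\begin{itemize}
\item \emph{Coherence:} any two change points of the same link are at least $L$ slots apart.
\item \emph{Separation:} $|\theta_{n,q,i}-\theta_{n,q',i}|\ge\delta$ for all $n$, $i$ and $q\ne q'$, where $0<\delta\le1$.
\end{itemize}
Change points of different links are unrelated. By separation we may take $Q\le1+1/\delta$.

The sets of links that may transmit together are called schedules. They form a family $\cS$ that contains all singletons and is closed under taking subsets. Let $m$ be the largest size of a schedule. The \emph{interference degree} $\sigma$ is the least integer such that for all $S,Y\in\cS$ there is $S'\subseteq S\setminus Y$ with
\begin{equation}
S'\cup Y\in\cS,\qquad |S'|\ge|S|-\sigma|Y|.\label{eq:sigma}
\end{equation}
Thus $1\le\sigma\le m$. For a weight vector $u$, write $F(u)=\max_{S\in\cS}\sum_{n\in S}u_n$.

In each slot, a possibly randomized strategy $\pi$ picks $S(t)\in\cS$ and a rate index $i_n(t)$ for each $n\in S(t)$. It then receives the ACK/NACKs of these links. It knows $\cS$, the rates, $Q$, $L$ and $\delta$. With $v_n(t)=\max_ir_i\theta_{n,h_n(t),i}$, its regret against perfect CSI is
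\[
\cR_T=\E\sum_{t=1}^T\Big(F(v(t))-\sum_{n\in S(t)}r_{i_n(t)}\theta_{n,h_n(t),i_n(t)}\Big).
\]

\emph{Problem:} Determine the minimax throughput loss
\begin{equation}
\cL(\cS)=\inf_\pi\,\limsup_{T\to\infty}\,\sup_{\theta,h}\,\cR_T/T.
\end{equation}
The symbols $\tilde\cO$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(NQRL)$ and factors that depend only on $\delta$.

We call $c\in[0,1]^N$ an \emph{$\eta$-certificate} for $u\in[0,1]^N$ if
\begin{equation}
c\ge u\quad\text{and}\quad F(c)\le F(u)+\eta.
\end{equation}
It gives each link a threshold, and it guarantees that the optimal value exceeds $F(u)$ by at most $\eta$ as long as no link crosses its threshold. Let $\cC_\eta$ be a smallest set that contains an $\eta$-certificate for every $u$, and let $d_\eta=\log_2|\cC_\eta|$. The \emph{certificate length} of $\cS$ is
\begin{equation}
D=\max\Big\{m,\ \sup_{0<\eta\le1}\eta\,d_\eta\Big\}.
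\end{equation}
Rounding every weight up to a positive multiple of $1/\lceil m/\eta\rceil$ shows that $D\le N\log_2(4m)$.

\section{Certificate-aided Change-Point Detection Algorithm (CD-Cert)}
The algorithm has two parts. The first identifies the states of scheduled links and selects their rates. The second decides which other links to probe. We describe it for a given horizon $T\ge2$, with parameters
\[
\varepsilon=\frac\delta{10},\quad w=\Big\lceil\frac{\ln(NRT)}{\varepsilon^2}\Big\rceil,\quad b=\sqrt{\frac{wDNQ}{\sigma L}}.
\]
Time is divided into \emph{rounds} of $6w$ slots, and each half of a round consists of three \emph{runs} of $w$ slots. All unspecified choices follow fixed deterministic rules.

\subsection{State Identification and Rate Selection}
Each link has a dictionary of \emph{labels}, initially empty, which name the states seen so far. For label $a$ and rate index $i$, let $K_{n,a,i}$ be the number of runs filed so far and $\hat\theta_{n,a,i}$ their ACK fraction. The link also has a current label $a_n$, which is $\bot$ when its state is unknown.

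Rounds are grouped into \emph{frames}. A frame ends after $\max\{1,\lfloor L/(6w)\rfloor\}$ rounds, or earlier after a round in which some count $K_{n,a,i}$ reaches one of $1,2,4,\dots$. At the start of a frame we set every $a_n$ to $\bot$ and compute upper confidence indices
\begin{equation}
u_n(a)=\max_i\,r_i\min\Big\{1,\ \hat\theta_{n,a,i}+\frac{\varepsilon}{\sqrt{K_{n,a,i}}}\Big\},\label{eq:index}
\end{equation}
where the minimum is $1$ if $K_{n,a,i}=0$. Let $i^*_n(a)$ be a maximizer, and put $u_n(\bot)=1$ and $i^*_n(\bot)=1$. These values stay fixed during the frame. The current index vector is $\hat u=(u_n(a_n))_n$.

A \emph{reading} consists of three runs at rate indices $(i',i,i')$. Let $\mathbb M_1$ and $\mathbb M_3$ be the ACK fractions of the outer runs. The reading is \emph{steady} if $|\mathbb M_1-\mathbb M_3|\le2\varepsilon$, which is a two-window test as in \cite{cao,tang}. It \emph{matches} label $a$ if it is steady, $K_{n,a,i'}\ge1$ and $|\mathbb M_1-\hat\theta_{n,a,i'}|\le4\varepsilon$. A link scheduled in the first half of a round is updated as follows.
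\begin{itemize}
\item If $a_n=\bot$, take a reading at $(1,1,1)$. If it is steady, set $a_n$ to the matching label, creating a new one if none matches, and file the middle run under $(a_n,1)$.
\item If $a_n=a\ne\bot$, let $i=i^*_n(a)$. Let $i'=i$ if $K_{n,a,i}\ge1$, and $i'=1$ otherwise. Take a reading at $(i',i,i')$. If it matches $a$, file the middle run under $(a,i)$. Otherwise set $a_n=\bot$.
\end{itemize}

\subsection{Change-Point Detection}
An \emph{item} is a pair $e=(n,a)$, where $a$ is $\bot$ or a label that link $n$ has at the start of the frame. Let $I$ be the number of items. A certificate $c$ \emph{exposes} the items in
\[
E(c)=\{(n,a):u_n(a)>c_n\}.
\]
These represent the moves that would carry a link across its threshold.

We run one detector for each $\eta\in\{1,\frac12,\dots,2^{-\lceil\log_2L\rceil}\}$. Its \emph{current certificate} is an $\eta$-certificate for $\hat u$ from $\cC_\eta$, recomputed whenever $\hat u$ changes. It also keeps a set of \emph{live} certificates and a mass $\nu(e)$ for each item. At the start of a frame, all of $\cC_\eta$ is live and $\nu\equiv1/I$. The score of an item is
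\begin{equation}
s(e)=\sum_{c\text{ live}:\ e\in E(c)}2^{\nu(E(c))},
\end{equation}
where the mass of a set is the sum of the masses of its items. The detector sorts the items exposed by its current certificate by \emph{increasing} score. The item in position $k$ has \emph{rank} $k$ and \emph{level} $\lfloor\log_2k\rfloor$.

When the detector learns that link $n$ has moved to an exposed item $e$ of rank $k$, it raises an \emph{alarm}. This has three effects:
\begin{enumerate}
\item each of the first $k$ items gains mass $1/k$;
\item all certificates that expose $e$ cease to be live;
\item $a_n$ is set to $\bot$.
\end{enumerate}
Items of rank $k$ will be probed at a rate of about $b/k$. An item of large rank is therefore detected slowly. Its alarm, however, removes much of the weight of the live certificates, and we show that this cannot happen often.

\subsection{Algorithm Design}
One round may contain many probes, while a single alarm can change all ranks. We therefore keep the result of a probe sealed until its item is again exposed at the level for which the probe was requested.

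An \emph{order} is a triple $(\eta,e,\ell)$ of a detector, an item and a level. It is \emph{due} when detector $\eta$ currently exposes $e$ at level $\ell$. Executing it means taking a reading of the link of $e$ at $(1,1,1)$. A steady reading returns the matching label, or $\bot$ if none matches. An unsteady one returns nothing. An order for $(n,a)$ is \emph{positive} if it was executed and returned $a$.

Of the orders placed in a round, we execute a random subset $Y$ with
\begin{equation}
\Pr(Y)\ \propto\ \mathbf 1\{\mathrm{links}(Y)\in\cS\}\prod_{(\eta,e,\ell)\in Y}b\,2^{-\ell}.\label{eq:gibbs}
\end{equation}
This is the product-form distribution familiar from CSMA \cite{jiang}. Algorithm~\ref{alg} collects the steps. All sealed orders are discarded when a frame ends.

\begin{algorithm}
\caption{One round of CD-Cert}\label{alg}
\begin{algorithmic}[1]
\WHILE{some sealed order is due}
\STATE Open one such order and remove it. If it is positive, its detector raises an alarm and all ranks are recomputed.
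\ENDWHILE
\STATE Each detector places a sealed order for every item it exposes, at that item's level.
\STATE Draw $Y$ from these new orders by \eqref{eq:gibbs}.
\STATE Choose a schedule $S$ of maximum weight for $\hat u$.
\STATE \emph{First half:} schedule $S$ and update its links as in Section III-A.
\STATE \emph{Second half:} execute $Y$. Also schedule the set $S'$ that \eqref{eq:sigma} gives for $S$ and $\mathrm{links}(Y)$, each link at the rate of its first-half middle run. Ignore the feedback from $S'$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
The cost of late detection is controlled by the sum of the ranks at the alarms. There can be $N$ alarms in a frame, so the trivial bound on this sum is $NI$. The next lemma, proved in Appendix~\ref{app:rank}, replaces $N$ by about $d_\eta$.

\begin{lemma}\label{lem:rank}
Suppose that the current certificate of detector $\eta$ is live just before each of its alarms in a frame. Then the ranks $k_1,k_2,\dots$ at these alarms satisfy
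\[
\sum_jk_j\le(d_\eta+2)\,I\,\ln\big((d_\eta+2)I\big).
\]
\end{lemma}

This leads to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under the coherence and separation assumptions, for every $\cS$ and $T\ge2$, CD-Cert satisfies
\begin{align*}
\cR_T\le{}& C\,\frac{\log^{5/2}(NQRLT)}{\delta}\sqrt{\frac{\sigma DNQ}{L}}\\
&\times\big(T+NQRL\log T\big),
\end{align*}
where $C$ is an absolute constant. Restarting it every $(NQRL)^2$ slots gives a strategy that does not use the horizon, and
\[
\cL(\cS)=\cO\bigg(\frac{\log^{5/2}(NQRL)}{\delta}\sqrt{\frac{\sigma DNQ}{L}}\bigg).
\]
\end{theorem}

\section{Certificate Length of Common Interference Constraints}
Serving at most $m$ users at a time is a matroid constraint. Assigning users to channels is a bipartite matching constraint, and node-exclusive interference gives matchings in a general graph. In each case, dual variables provide short certificates. The proof is in Appendix~\ref{app:cert}.

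\begin{lemma}\label{lem:cert}
Let $\cS$ consist of the independent sets of a matroid, the common independent sets of two matroids, or the matchings of a graph. Then $\sigma\le2$ and $D=\cO(m\log N)$.
\end{lemma}

By Theorem~\ref{thm:main}, these networks have $\cL(\cS)=\tilde\cO(\sqrt{mN/L})$. Up to logarithms, this is smaller than $N/\sqrt L$ by the factor $\sqrt{N/m}$.

\section{Regret Lower Bounds}
The lower bounds in this section use at most two states per link, and they hold even if the table $\theta$ is known.

In an OFDMA network with $U\ge2$ users and $m\le U$ channels, each of the $N=Um$ user--channel pairs is a link with its own state. A schedule is a matching between users and channels. Appendix~\ref{app:ofdma} proves the following.

\begin{theorem}\label{thm:ofdma}
Fix $\delta\le1/2$ and let $Q\ge2$. For all $U\ge2$, $m\le U$ and $L$, the OFDMA network has
\[
\cL(\cS)=\tilde\Theta\Big(m\min\big\{1,\sqrt{U/L}\big\}\Big).
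\]
\end{theorem}

We next show that $D$ is the right parameter well beyond this example. A \emph{$p$-cell pattern} consists of $Z$ zones, partitioned into $p$ cells, and an arbitrary family of zone schedules as in Section II, each containing at most one zone per cell. A zone is \emph{solitary} if it belongs to no schedule of size two, as with a cell-edge region that interferes with everything. A \emph{placement} assigns each of $N$ links to a zone. A set of links is then a schedule if the links lie in distinct zones that form a zone schedule. The certificate length of the pattern is that of the network with one link per zone.

\begin{theorem}\label{thm:pattern}
Fix $p$ and $\delta\le1/(2p)$, and let $Q\ge2$. Take any $p$-cell pattern with a solitary zone, and let $D$ be its certificate length. If $N\ge2pZ$ and $L\ge NZ^2$, then
\[
\max_{\text{placements}}\cL(\cS)=\tilde\Theta\big(\sqrt{DN/L}\big),
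\]
where the hidden constants may depend on $p$ but not on the pattern.
\end{theorem}

The proof is in Appendix~\ref{app:pattern}. As an example, take two cells with $g$ disjoint compatible pairs of zones, no other compatible pairs, and one solitary zone. Consider the $2^g$ zero-one vectors that put weight one on exactly one zone of each pair. They need distinct $\frac12$-certificates, so $D=\Theta(g)$. For $N=4Z$ and $L\ge NZ^2$, the worst placement therefore loses $\tilde\Theta(N/\sqrt L)$. Two-channel OFDMA also has $m=2$ and $\sigma\le2$, but it loses only $\tilde\Theta(\sqrt{N/L})$.

\section{Conclusions}
For asynchronous block fading with separated states, we bounded the throughput cost of ACK/NACK-only scheduling in terms of the certificate length of the interference constraint. For a fixed separation, the resulting rates are tight up to logarithms for OFDMA and for the patterns of Theorem~\ref{thm:pattern}.

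Three questions remain. CD-Cert enumerates certificates and schedules, and we do not know a polynomial-time algorithm with the same guarantee for matchings. We have not determined the optimal dependence on $\delta$ and $Q$, or whether separation can be dropped. Finally, the constants in Theorem~\ref{thm:pattern} deteriorate exponentially in $p$, so a general converse for many cells is open.

\appendices
\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Write $d=d_\eta$. We use two potentials. The first, in the style of the weighted majority algorithm \cite{lw}, is
\[
\Sigma=\sum_{c\text{ live}}2^{\nu(E(c))}.
\]
Initially $\Sigma\le2^{d+1}$. Consider an alarm at an item $e$ of rank $k$, and let $A$ be the set of the first $k$ items. We have $2^x\le1+x$ on $[0,1]$, and $s(e')\le s(e)$ for $e'\in A$. So the new value of $\Sigma$ is at most
\begin{align*}
&\sum_{c\text{ live}:\ e\notin E(c)}2^{\nu(E(c))}\Big(1+\frac{|A\cap E(c)|}k\Big)\\
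&\qquad\le\Sigma-s(e)+\frac1k\sum_{e'\in A}s(e')\le\Sigma.
\end{align*}
Hence $\Sigma\le2^{d+1}$ at all times. The current certificate is live and exposes $A$, so $\nu(A)\le d+1$ just before the alarm. In particular, no mass ever exceeds $d+2$.

The second potential is $\sum_{e'}\ln\nu(e')$. The function $\ln(1+1/x)$ is convex and at least $1/(x+1)$. The alarm therefore raises this potential by
\[
\sum_{e'\in A}\ln\Big(1+\frac1{k\nu(e')}\Big)\ge k\ln\Big(1+\frac1{\nu(A)}\Big)\ge\frac k{d+2}.
\]
It starts at $-I\ln I$ and never exceeds $I\ln(d+2)$. The lemma follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $H=\log_2(2NQL)$ and $\rho=\sigma b=\sqrt{\sigma wDNQ/L}$. It suffices to prove
\begin{equation}
\cR_T=\cO\big(\rho H^2(T+NQRL\log T)\big).\label{eq:goal}
\end{equation}
If $L<6w$ or $b>D$, then $\rho\ge m/3$, and \eqref{eq:goal} follows from $\cR_T\le mT$. So assume that $L\ge6w$ and $b\le D$. Then
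\begin{equation}
wNQ\le wNQD/b=\rho L.\label{eq:tune}
\end{equation}
An incomplete last round costs at most $6wN\le6\rho L$, and we ignore it. A frame has at most $L$ slots, so each link changes at most once within it.

Draw in advance an outcome for every link, rate and slot. Let $\cE_1$ be the event that, for every link, rate and run in which that link's state is constant, the success fraction is within $\varepsilon$ of its mean. Hoeffding's inequality and a union bound give $\Pr(\cE_1^c)\le2/(NRT)$. This event does not involve the random choices of the algorithm.

\begin{lemma}\label{lem:read}
On $\cE_1$, all runs filed under a label lie in a single state, and distinct labels of a link represent distinct states. A reading during which the state is constant is steady. In a steady reading the middle run lies in a single state $q$, and a label $a$ with $K_{n,a,i'}\ge1$ is matched if and only if it represents $q$.
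\end{lemma}
\begin{IEEEproof}
If the state is constant, both outer fractions are within $\varepsilon$ of the same mean, so the reading is steady. If the outer runs lie in two different states, their fractions differ by at least $\delta-2\varepsilon>2\varepsilon$. A reading contains at most one change. So in a steady reading, the middle run and one outer run lie in a common state $q$, and $|\mathbb M_1-\theta_{n,q,i'}|\le3\varepsilon$.

Suppose inductively that the dictionary has been correct so far. Then every stored fraction is within $\varepsilon$ of its mean. Its distance from $\mathbb M_1$ is at most $4\varepsilon$ if the label represents $q$, and at least $6\varepsilon$ otherwise. Every label has $K_{n,a,1}\ge1$, so a new label is created only for a state that has none. This completes the induction.
\end{IEEEproof}

The decision to file a run depends on the past and on the outer runs, but not on the run itself. Hence the filed runs of link $n$ at rate $r_i$ that lie in state $q$ are successive independent samples. Let $\cE_2$ be the event that, for all $n,q,i,K$, the first $K$ of them have ACK fraction within $\varepsilon/\sqrt K$ of $\theta_{n,q,i}$. At most $NRT$ tuples can occur, so $\Pr(\cE_2^c)\le2/(NRT)$. The failure of $\cE_1\cap\cE_2$ contributes at most $4$ to the regret.

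\begin{lemma}\label{lem:alarm}
On $\cE_1$, each link has at most one alarm per frame, and all current certificates are live.
\end{lemma}
\begin{IEEEproof}
Consider an alarm at $(n,a)$. When its order was placed, we had $\hat u_n\le c_n<u_n(a)\le1$. So the link carried a label other than $a$ and $\bot$, obtained earlier in this frame. The probe then found it in a different state. Its one change in the frame has therefore occurred, and it stays in the probed state until the frame ends.

It follows that all alarms of link $n$ in the frame concern the same item. After the first of them, $a_n\in\{\bot,a\}$ whenever a certificate is computed, so $\hat u_n\ge u_n(a)$. No later current certificate of any detector exposes $(n,a)$. Both claims follow.
\end{IEEEproof}

The \emph{true item} of link $n$ in round $j$ is $(n,a)$, where $a$ is the label of its state in the first slot of the round, or $\bot$ if that state has no label. Let $z_n(j)=u_n(a)$. Let $\hat u(j)$ be the index vector after the while loop of round $j$, and let $Y_j$ be the executed set. Define
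\[
\Gamma_j=\max\{0,\ F(z(j))-F(\hat u(j))\}.
\]
This is the loss caused by undetected improvements.

\begin{lemma}\label{lem:frame}
Condition on any outcomes in $\cE_1$ and on the history up to the start of a frame. If the frame has $J$ rounds, then
\[
\E\sum_{j=1}^J\big(\Gamma_j+\sigma|Y_j|\big)=\cO(H^2)\Big(\sigma b\,\E J+\frac{NQD}b\Big).
\]
\end{lemma}
\begin{IEEEproof}
We have $I\le2NQ$, so there are $\cO(H)$ levels and $\cO(H)$ detectors. Call an order $o$ of round $j$ \emph{blocked} if $\mathrm{links}(Y_j\cup\{o\})\notin\cS$. This depends only on $Y_j\setminus\{o\}$. By \eqref{eq:gibbs}, an unblocked order of level $\ell$ satisfies
\begin{equation}
\Pr\big(o\in Y_j\mid Y_j\setminus\{o\}\big)=\frac b{b+2^\ell},\label{eq:cond}
\end{equation}
and a blocked order is not executed. Each detector places at most $2^\ell$ orders of level $\ell$ per round. Hence, given the past,
\begin{equation}
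\E|Y_j|=\cO(bH^2).\label{eq:probes}
\end{equation}

Let $S_j^*$ be a maximum-weight schedule for $z(j)$. Let $P_{j,\eta}$ be the number of links in $S_j^*$ whose true item is exposed by detector $\eta$ after the while loop. If $c$ is that detector's certificate, then
\[
F(z(j))\le F(c)+P_{j,\eta}\le F(\hat u(j))+\eta+P_{j,\eta}.
\]
So $\Gamma_j>\eta$ forces $P_{j,\eta}\ge1$, and $\Gamma_j>1$ gives $\Gamma_j\le2P_{j,1}$. Considering the largest scale below $\Gamma_j$, if there is one, we obtain
\begin{equation}
\Gamma_j\le\frac1L+2\sum_\eta\eta\,P_{j,\eta}.\label{eq:scales}
\end{equation}

Fix $\eta$. Each link counted by $P_{j,\eta}$ receives an order for its true item in round $j$. We divide these orders into four groups.

\emph{The link changes during the round.} There are at most $N$ such orders in the frame.

\emph{The order is blocked.} By \eqref{eq:sigma}, applied to $S_j^*$ and $\mathrm{links}(Y_j)$, there are at most $\sigma|Y_j|$ such orders in round $j$.

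\emph{The order is never opened.} New orders are placed only when no sealed order is due. So at most one sealed order exists for each item and level, and this group has $\cO(IH)$ members.

\emph{All remaining orders.} Take an order $o$ of level $\ell$, counted in round $j$, whose link does not change in that round. Condition further on the history up to its placement, on $Y_j\setminus\{o\}$, and on the independent random seeds used in later rounds.

Labels and counts are updated only from first halves and alarms. Whether another order is positive depends only on its own execution and on the fixed outcomes. Thus, until $o$ is opened, no label, count, rank, order or frame boundary depends on whether $o\in Y_j$. The conditioning therefore determines both whether $o$ is blocked and whether it is opened.

If $o$ is unblocked and opened, then by \eqref{eq:cond} it was executed with probability $1/(1+2^\ell/b)$. In that case it is positive by Lemma~\ref{lem:read}, and it causes an alarm of rank at least $2^\ell$. So the expected size of this group is at most
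\[
\E\sum_{\text{alarms of }\eta}\Big(1+\frac{\text{rank}}b\Big)\le N+\cO\Big(\frac{DIH}{\eta b}\Big).
\]
Here we used Lemmas~\ref{lem:rank} and \ref{lem:alarm}, together with $d_\eta\le D/\eta\le2LN\log_2(4N)$.

Adding the four groups and using $b\le D$ gives
\[
\E\sum_jP_{j,\eta}\le\sigma\,\E\sum_j|Y_j|+\cO\Big(\frac{DIH}{\eta b}\Big).
\]
Substitute this into \eqref{eq:scales}. Since $\sum_\eta\eta\le2$ and $J\le L$, the lemma follows from \eqref{eq:probes}.
\end{IEEEproof}

It remains to account for the scheduled links. Call a link of $S$ \emph{regular} in a round if its label $a$ represents its state throughout the round and $K_{n,a,i^*_n(a)}\ge1$. On $\cE_1$, a link is scheduled but irregular in at most seven rounds of a frame:
\begin{itemize}
\item one round in which it changes;
\item one later round with an outdated label, which is then erased;
\item one round with a correct label and a zero count, which ends the frame;
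\item four rounds with a constant state and label $\bot$. Each such round assigns a label. A label is erased only at the start of the frame, in the first two cases above, or at the link's one alarm.
\end{itemize}

Now assume $\cE_1\cap\cE_2$. A link that does not change in round $j$ has $v_n(t)\le z_n(j)$ throughout the round. A regular link that is not displaced earns at least $\hat u_n(j)-2\varepsilon/\sqrt{K_n^0}$ per slot, where $K^0_n$ is the count used in \eqref{eq:index} for its label and rate. Let $B_j$ be the number of changing links plus the number of irregular scheduled links. The regret in each slot of round $j$ is then at most
\begin{equation}
\Gamma_j+\sigma|Y_j|+B_j+\sum_{n\text{ regular}}\frac{2\varepsilon}{\sqrt{K^0_n}}.\label{eq:slot}
\end{equation}

The terms $B_j$ sum to at most $8N$ per frame. Every regular link files a run. If it is the $(K+1)$-st run for that label and rate, then $K_n^0>K/2$ by the rule for ending frames. At most $mT/(6w)$ runs are filed, under at most $NQR$ triples. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:slot} sums over all slots to
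\[
\cO\big(\sqrt{wmNQRT}\big)=\cO\big(\rho(T+RL)\big).
\]

A frame that does not end early has at least $L/2$ slots. The number of frames is therefore at most $\Phi=1+2T/L+NQR(1+\log_2T)$. By Lemma~\ref{lem:frame} and \eqref{eq:tune}, the first three terms of \eqref{eq:slot} contribute
\[
\cO(H^2)\big(\sigma bT+\Phi\,wNQD/b\big)=\cO\big(\rho H^2(T+L\Phi)\big)
\]
in expectation. This proves \eqref{eq:goal}. The bound on $\cL(\cS)$ follows by applying it to each period of $(NQRL)^2$ slots.

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
In a matroid, $Y$ can be extended by elements of $S\setminus Y$ to an independent set of size at least $|S|$, so $\sigma=1$. For two matroids, intersect the two extensions. For matchings, remove the edges of $S$ that touch $Y$. Both give $\sigma\le2$.

Let $G=\lceil m/\eta\rceil$. Rounding weights up to multiples of $1/G$ raises $F$ by at most $\eta$. After rescaling, it suffices to find for each $u\in\{0,\dots,G\}^N$ a vector $c\ge u$, with entries at most $G$ and $F(c)=F(u)$, that is described by $\cO(m\log(NG))$ bits. Indeed, this gives $\eta d_\eta=\cO(\eta m\log(N/\eta))=\cO(m\log N)$.

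\emph{Matroids.} We have $F(u)=\sum_{y=1}^G\mathrm{rank}\{n:u_n\ge y\}$. Let $c_n$ be the largest $y\le G$ such that $n$ lies in the span of $\{u\ge y\}$. The level sets of $c$ are the spans of those of $u$, so $F(c)=F(u)$. These spans are determined by the $m$ elements of a greedy basis and their weights.

\emph{Two matroids.} Truncate both to rank $m$, which leaves $\cS$ unchanged, and let $F_1,F_2$ be their maximum-weight functions. The weight-splitting theorem \cite{frank}, \cite[Ch.~41]{schrijver} gives nonnegative integer vectors with $u=u^1+u^2$ and $F(u)=F_1(u^1)+F_2(u^2)$. Take matroid certificates $c^1,c^2$ for them, and let $c=\min\{G,c^1+c^2\}$. Then $c\ge u$ and $F(c)\le F_1(c^1)+F_2(c^2)=F(u)$.

\emph{Matchings.} The Cunningham--Marsh theorem \cite{cm}, \cite[Ch.~25]{schrijver} gives nonnegative integers $y_x$ for the vertices, and positive integers $y_B$ for a laminar family of odd vertex sets of size at least three, such that
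\begin{gather*}
y_x+y_{x'}+\sum_{B\ni x,x'}y_B\ge u_{xx'}\quad\text{for every edge }xx',\\
\sum_xy_x+\sum_By_B\lfloor|B|/2\rfloor=F(u).
\end{gather*}
Let $c_{xx'}$ be the left side of the first line, capped at $G$. Weak duality gives $F(c)\le F(u)$.

By complementary slackness, an optimal matching covers every $x$ with $y_x>0$ and has $\lfloor|B|/2\rfloor$ edges inside each $B$. So at most $3m$ vertices and $\cO(m)$ sets are involved. List these vertices in an order in which every $B$ is an interval. The list, the intervals and the values, each at most $mG$, take $\cO(m\log(NG))$ bits.

\section{Proof of Theorem~\ref{thm:ofdma}}\label{app:ofdma}
The upper bound follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:cert} and $\cL(\cS)\le m$.

In both of our lower bounds the success probability does not depend on the rate, so we may assume that rate $1$ is always used. Each link is either \emph{off}, with success probability $0$, or \emph{on}, with a fixed success probability of at least $\delta$. We choose the state sequences at random and bound the average regret. The next lemma is a form of the standard trade-off between probing and detection delay \cite{gm}.

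\begin{lemma}\label{lem:search}
An episode has $2\tau$ slots and $K$ candidate links, initially off. A target is drawn uniformly from the candidates. With probability $1/2$ it is switched on at a uniformly random slot among the first $\tau$, and otherwise it stays off. These draws are independent of the past, and the states of all other links are fixed. Charge $\kappa$ whenever a candidate is scheduled while off. Charge $\gamma\le\kappa$ for each slot in which the target is on and unscheduled. Then every strategy has expected charge at least $\frac18\min\{\gamma\tau,\sqrt{\kappa\gamma K\tau}\}$.
\end{lemma}
\begin{IEEEproof}
Fix the past, the randomness of the strategy and the outcomes of all other links. Let $P$ be the number of candidate--slot pairs scheduled when the target stays off. The strategy follows this same course until it schedules the target while it is on. Let $x=\lfloor\min\{\tau,\sqrt{\kappa K\tau/\gamma}\}\rfloor\ge1$.

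If $P>K\tau/(2x)$, the expected charge is at least $\kappa K\tau/(4x)\ge\gamma x/4$. Otherwise, a target that is switched on is scheduled during its first $x$ slots with probability at most $Px/(K\tau)\le1/2$. The expected charge is then again at least $\gamma x/4$. The rounding in $x$ loses at most a factor of two.
\end{IEEEproof}

Use $m'=\lceil m/3\rceil$ of the channels. For $j\le m'$, the link of user $j$ on channel $j$ is always on, with success probability $1/2$. Every other link has success probability $1$ when on.

Take episodes with $\tau=L$, each followed by $L$ slots in which all these other links are off. In each episode, draw a uniformly random injection from the $m'$ channels to the remaining $U-m'$ users. It defines one target per channel, and the targets are switched on independently as in Lemma~\ref{lem:search}. The coherence assumption holds.

The best links of the $m'$ channels always form a matching, so the regret is a sum over channels. On each channel it is at least the charge of Lemma~\ref{lem:search} with $\kappa=\gamma=1/2$. Given the draws of the other channels, the target is uniform over $U-2m'+1\ge U/4$ candidates. Hence
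\[
\cL(\cS)\ge\frac{m'}{3L}\cdot\frac1{16}\min\big\{L,\sqrt{UL/4}\big\},
\]
which is the claimed bound.

\section{Proof of Theorem~\ref{thm:pattern}}\label{app:pattern}
For the upper bound, replace the link weights by their maximum in each zone, using $0$ for empty zones. This leaves $F$ unchanged, and a certificate for the zones gives one for the links. So every placement has certificate length at most $D$ and $\sigma\le p$, and Theorem~\ref{thm:main} applies.

For the lower bound, we turn a large certificate length into many improvements that can be created and cancelled one at a time. A vertex set of a hypergraph is \emph{independent} if it contains no edge. For graphs, the number of maximal independent sets is bounded in terms of the largest induced matching \cite{balas,fht}. We need the following analogue for hypergraphs. In this appendix, implied constants may depend on $p$.

\begin{lemma}\label{lem:hyper}
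Let a hypergraph have $V\ge2$ vertices, nonempty edges of size at most $p$, and $2^d$ maximal independent sets. Then there are $g\ge0$ vertices $a_1,\dots,a_g$ and sets $B_1,\dots,B_g$, with $d=\cO((g+1)\log^2V)$, such that
\begin{enumerate}
\item each $B_j\cup\{a_j\}$ is an edge;
\item for every $J\subseteq\{1,\dots,g\}$, the set $\{a_j:j\in J\}\cup\bigcup_{j\notin J}B_j$ is independent.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $A$ be a largest vertex set shattered by the maximal independent sets. The Sauer--Shelah lemma \cite{sauer} gives $2^d\le(V+1)^{|A|}$. So it suffices to obtain $|A|=\cO((g+1)\log V)$.

For a vertex set $X$, consider the nonempty sets $e\setminus X$ that lie in $A$, where $e$ is an edge. Let $\mu(X)$ be the largest number of them that are pairwise disjoint. Put $C=2^p\ln(2V)$, and let $A_0$ be a uniformly random subset of $A$. If $\mu(X)\ge C(|X|+1)$, then $X\cup A_0$ is independent with probability at most
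\[
(1-2^{-p})^{\mu(X)}\le(2V)^{-|X|-1}.
\]
These bounds sum over all $X$ to less than $1/2$. We can therefore fix $A_0$ with $|A_0|\le|A|/2$ for which none of these events occurs. Let $W$ be a maximal independent set with $W\cap A=A_0$. Then
\begin{equation}
\mu(X)\le C(|X|+1)\quad\text{for all }X\subseteq W.\label{eq:mu}
\end{equation}
By maximality, each $a\in A\setminus A_0$ has a set $B(a)\subseteq W$ such that $B(a)\cup\{a\}$ is an edge.

Let $s=\lfloor|A|/(2^{p+2}p^3C)\rfloor$. If $s=0$, take $g=0$. Otherwise draw $a_1,\dots,a_s$ independently and uniformly from $A\setminus A_0$, and put $B_j=B(a_j)$. A \emph{conflict} is a pair of disjoint index sets $(J',J'')$, with $|J'|+|J''|\le p$, such that $\{a_j:j\in J'\}\cup\bigcup_{j\in J''}B_j$ contains an edge. Every violation of property 2 yields a conflict. Choose a largest family of conflicts that share no indices, and let $\chi$ be its size.

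Let $J$ be an independent, uniformly random set of indices. Each chosen conflict has $J'\subseteq J$ and $J''\cap J=\emptyset$ with probability at least $2^{-p}$. Call it \emph{aligned} in that case. Put $X=\bigcup_{j\notin J}B_j\subseteq W$, so that $|X|+1\le ps$. Let $A_1$ be the union of $\mu(X)$ disjoint sets as in the definition of $\mu(X)$, chosen as a function of $X$. Then $A_1$ meets every nonempty set $e\setminus X\subseteq A$, and $|A_1|\le Cp^2s$ by \eqref{eq:mu}.

Since $X$ is independent, each aligned conflict has an index $j\in J'$ with $a_j\in A_1$. Given $J$, the vertices $a_j$ with $j\in J$ are independent of $A_1$. Hence
\[
2^{-p}\,\E\chi\le s\cdot\frac{2Cp^2s}{|A|}\le\frac s{2^{p+1}p}.
\]
So some draw has $p\chi\le s/2$. Deleting the indices of the chosen conflicts leaves $g\ge s/2$ indices with no conflict among them.
\end{IEEEproof}

\emph{Step 1: from certificates to a hypergraph.} Placing all links in one zone gives OFDMA with one channel, whose loss is $\Omega(\sqrt{N/L})$ by Appendix~\ref{app:ofdma}. This settles the case $D=\cO(\log^2(2Z))$. We may therefore assume that $D>p$, and choose $\eta$ with $\eta d_\eta\ge D/2$. Let $G=\lceil p/\eta\rceil$.

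For $f\in\{0,\dots,pG\}$, define a hypergraph on the pairs $(z,y)$, where $z$ is a zone and $y\in\{0,\dots,G\}$. A set of pairs is an edge if its zones are distinct and form a schedule, and its values $y$ sum to more than $f$.

If $u\in\{0,\dots,G\}^Z$ has $F(u)=f$, then the pairs $(z,u_z)$ form an independent set. Extend it to a maximal one, and let $c_z$ be the largest value that this set contains at zone $z$. Then $c\ge u$ and $F(c)=f$. By the rounding argument of Appendix~\ref{app:cert}, one of these hypergraphs has at least $|\cC_\eta|/(pG+1)$ maximal independent sets. Fix its $f$ and apply Lemma~\ref{lem:hyper}. This gives
\[
D=\cO\big((g+1)\log^2(2ZG)/G\big).
\]

The vertices $a_j$ lie in distinct zones. Otherwise, the one with the larger value would complete the edge of the other, contrary to property 2. So $g\le Z$. Since $D\ge1$, the last display gives $\log G=\cO(\log(2Z))$. If $g\le G$, we are in the case already settled. We may thus assume that
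\begin{equation}
G<g\le Z,\qquad g/G=\Omega\big(D/\log^2(2Z)\big).\label{eq:g}
\end{equation}
Keep $g'\ge g/2^p$ indices whose edges $B_j\cup\{a_j\}$ occupy the same set of $k$ cells. Property 2 implies $k\ge2$, so none of these edges uses a solitary zone.

\emph{Step 2: the placement.} For each remaining $j$, form a group with one \emph{support} link for each vertex of $B_j$ and $\lfloor N/(2g')\rfloor$ \emph{candidate} links for $a_j$. A link for the vertex $(z,y)$ lies in zone $z$. When on, it has success probability
\[
\frac1{2p}+\gamma y,\qquad\text{where }\gamma=\frac1{4p^2G}.
\]
Put one link in the solitary zone, always on, with success probability $\theta_0=k/(2p)+\gamma f\le1$. Since $N\ge2pZ$, at most $N$ links are used. Any other links are always off.

Apart from the solitary link, all links that are ever on lie in the $k$ chosen cells. A schedule of $k$ such links that are on earns at least $\theta_0+\gamma$ if their vertices form an edge, and at most $\theta_0$ otherwise. A schedule that avoids the solitary link and has fewer than $k$ links on earns at most
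\[
\frac{k-1}{2p}+\gamma pG\le\theta_0-\frac1{4p}.
\]
This applies to every schedule that contains a candidate that is off.

\emph{Step 3: the state sequences.} Start with all support links on and all candidates off. Run $\lceil g'/2\rceil$ episodes of Lemma~\ref{lem:search} with $\tau=\lceil L/g'\rceil$. In each, the target is drawn from the candidates of the unused groups, of which there are at least $N/8$. At the end of the episode, switch off the support links of the target's group and mark that group as used. The target keeps its state.

After the last episode, wait $L$ slots, restore the initial states, wait $L$ more slots, and repeat. The coherence assumption holds, and one cycle lasts at most $4g'\tau$ slots.

During an episode, property 2 shows that no schedule without the current target earns more than $\theta_0$. By property 1, the optimum is at least $\theta_0+\gamma$ once the target is on. So the regret is at least the charge of Lemma~\ref{lem:search} with $\kappa=1/(4p)$. Since $\tau\le2L/g'$,
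\[
\cL(\cS)=\Omega\Big(\min\Big\{\frac1G,\sqrt{\frac{gN}{GL}}\Big\}\Big).
\]
As $L\ge NZ^2\ge NgG$, the second term is the smaller one. By \eqref{eq:g}, it is $\Omega(\sqrt{DN/L}/\log(2Z))$. This completes the proof.

\end{document}
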